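\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On Zero-Delay Coding of a Gaussian Source\\ over Log-Concave Noise at High CSNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the transmission of one Gaussian sample by one use of an additive noise channel, under an average power constraint and mean square error, as the channel signal-to-noise ratio (CSNR) tends to infinity. We prove a lower bound which shows that, for every log-concave noise density, symmetric or not, the optimal distortion is asymptotic to that of linear coding. The same holds for finite-variance mixtures of log-concave densities with a common mean. We then show how far this conclusion extends. Log-concavity of the noise density $f$ cannot be relaxed to convexity of $f^{-s}$, for any $s>0$. Over unimodal densities of finite variance, the supremum of the asymptotic gain of nonlinear over linear coding is exactly a factor of $4$. Over mixtures of two Gaussian densities, the gain is unbounded. Thus the high-CSNR linearity asserted for all channels by Akyol, Viswanatha, Rose and Ramstad, understood as a statement about distortion, holds for log-concave noise and fails in general.
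\end{abstract}

\begin{IEEEkeywords}
Joint source-channel coding, zero delay, converse bounds, log-concavity, total positivity.
\end{IEEEkeywords}

\section{Introduction}

When the source and the channel noise are both Gaussian, scaling each sample to the available power minimizes the mean square error \cite{goblick}. The proof compares this scheme with Shannon's bound, which applies at every delay, and finds equality. The same method identifies other source-channel pairs for which coding is unnecessary \cite{grv}. It fails for a Gaussian source once the additive noise is not Gaussian. The distortion of linear coding depends on the noise variance, whereas at high channel signal-to-noise ratio (CSNR) Shannon's bound depends on the smaller entropy power. The best zero-delay code lies somewhere between the two.

Akyol, Viswanatha, Rose and Ramstad \cite[Theorem 7]{avrr} assert that the optimal zero-delay mappings for a Gaussian source become linear at high CSNR, whatever the noise, and they offer this as a justification for using linear mappings. Their argument applies the central limit theorem to a matching condition on characteristic functions, which originates in \cite{avr}. It gives no lower bound on the distortion, so it does not tell us how much a nonlinear code can gain.

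Lower bounds at finite delay have mainly come from generalized data processing \cite{zz}, particularly with R\'enyi's information measure \cite{lz,ilzf,tzi}, and from the converses of \cite{kv}. At high CSNR the R\'enyi bounds are expressed through R\'enyi entropies of the noise. No bound that sees the noise only through these entropies can be tight for all log-concave densities. Indeed, the densities $e^{-z}1_{\{z>0\}}$ and $e^{-2|z|}$ have the same R\'enyi entropies of every order, and we will show that their optimal distortions differ asymptotically by a factor of two. Global optimality of affine strategies has recently been characterized for Witsenhausen's counterexample \cite{luli}, a related problem with a different cost and Gaussian noise.

In this paper, we determine the high-CSNR distortion for all log-concave noise, and we measure what can be gained outside this class. Let $D(P)$ be the optimal zero-delay distortion of a unit-variance Gaussian source at power $P$. Let the noise have density $f$ and finite variance $\sigma^2$, so that linear coding has distortion $\sigma^2/(P+\sigma^2)$. Our results are as follows.
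\begin{enumerate}
\item If $f$ is log-concave, or a mixture of log-concave densities with a common mean, then $PD(P)\to\sigma^2$ (Theorem \ref{main}).
\item For every $s>0$, there is a density with $f^{-s}$ convex on its support for which $\limsup PD(P)<\sigma^2$ (Corollary \ref{sharp}).
\item If $f$ is unimodal, then $\liminf PD(P)\ge\sigma^2/4$, and the constant $1/4$ is best possible (Theorem \ref{unimodal}). No positive constant works for all densities (Theorem \ref{bimodal}).
\end{enumerate}

The main difficulty is asymmetric noise. A symmetric unimodal density is a mixture of centered uniform densities, and uniform noise can be handled by comparing volumes. In general we have to treat truncated exponential noise, to which we reduce by the localization method \cite{ls,fg}. This reduction rests on the concavity of the optimal cost in the noise law, observed in \cite[Theorem 1]{avrr}. For truncated exponential noise we first rearrange the encoder into a monotone one. We then express its distortion through the centroids of intervals, and bound these by a differential inequality in the interval length.

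Section II sets up the problem. Section III proves a nonasymptotic bound for a uniform source, and Section IV transfers it to the Gaussian source. Section V constructs the nonlinear codes. Section VI discusses the scope of the results.

\section{Problem Formulation}

\subsection{Preliminaries and Definitions}

All sets and mappings are Borel measurable, and $|S|$ is the Lebesgue measure of $S$. The source $X$ is standard Gaussian with density $\varphi$; another source variance would only scale the distortion. The noise $Z$ is independent of $X$ and has density $f$ and variance $\sigma^2<\infty$.

A code consists of an encoder $g:\R\to\R$ and a decoder $h:\R\to\R$. Its distortion at the source value $x$, and its overall distortion, are
\[
d(x;g,h)=\E\{(x-h(g(x)+Z))^2\},\qquad D(g,h)=\E\{d(X;g,h)\}.
\]
Let $D(P)$ be the infimum of $D(g,h)$ subject to $\E\{g(X)^2\}\le P$, and put
\[
\underline\kappa=\liminf_{P\to\infty}PD(P),\qquad \overline\kappa=\limsup_{P\to\infty}PD(P).
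\]
A translation of $Z$ can be absorbed in the decoder, so we translate the noise whenever convenient.

A law on $\R$ is \emph{log-concave} if it is a point mass or has a density whose logarithm is concave, with values in $[-\infty,\infty)$. This class is closed under weak limits \cite{dj}. A \emph{truncated exponential} law has density proportional to $e^{-\lambda z}$ on a compact interval, for some $\lambda\in\R$; uniform laws are included. A density is \emph{unimodal} if it is nondecreasing to the left of some point and nonincreasing to its right.

\subsection{Known Asymptotic Bounds}

For zero-mean noise, the linear code $g(x)=\sqrt P x$, $h(y)=\sqrt P y/(P+\sigma^2)$ has distortion $\sigma^2/(P+\sigma^2)$. Hence $\overline\kappa\le\sigma^2$. We call linear coding \emph{asymptotically optimal} if $\underline\kappa=\sigma^2$.

Suppose that $Z$ has finite differential entropy $H$, and let $N_Z=e^{2H}/(2\pi e)$ be its entropy power. The capacity $C$ lies between $\frac12\log(1+P/N_Z)$ and $\frac12\log((P+\sigma^2)/N_Z)$ \cite{shannon}. The optimal performance theoretically attainable with unlimited delay is therefore
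\begin{equation}\label{opta}
D_{\rm OPTA}(P)=e^{-2C}\sim N_Z/P .
\end{equation}
This gives $N_Z\le\underline\kappa\le\overline\kappa\le\sigma^2$, and the two ends agree only for Gaussian noise.

\section{Functional Inequalities for a Uniform Source}

In this section the source is weighted by Lebesgue measure on a bounded set $S$ with $|S|>0$. For $g:S\to\R$, define
\[
J(S,g)=\inf_h\int_S d(x;g,h)\,dx .
\]
Our aim is to bound $J$ in terms of the measure of the set of channel outputs that the encoder can produce.

\subsection{Optimality of Monotone Encoders}

We first show that sorting the encoder cannot hurt. The argument uses the representation of Spearman's correlation by three independent samples \cite{hoeffding} and the composition formula for totally positive kernels \cite{karlin}. That total positivity singles out the best ordering of a contingency table is familiar in correspondence analysis \cite{schriever} and in its version based on Spearman's correlation \cite{grade}. We prove in full the form that we need.

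\begin{lemma}\label{sort}
Let $f$ be log-concave, let $A=|S|$, and let $g^*:(0,A)\to\R$ be the nondecreasing rearrangement of $g$. Then $J(S,g)\ge J((0,A),g^*)$.
\end{lemma}

\begin{proof}
Let $V$ be uniform on $S$ and $Y=g(V)+Z$. Let $V'$ be a conditionally independent copy of $V$ given $Y$. The best decoder is the conditional mean, so $J(S,g)=\frac A2\E\{(V-V')^2\}$. Put $R(x)=|S\cap(-\infty,x]|/A$. Then $R(V)$ and $R(V')$ are uniform on $(0,1)$. Also $|x-x'|\ge A|R(x)-R(x')|$ on $S$, with equality if $S$ is an interval.

Take three independent copies $(V_i,V_i')$ of $(V,V')$. Let $N$ count the ordered triples of distinct indices $(i,j,k)$ with $V_j<V_i$ and $V'_k<V'_i$. Then $\E\{N\}=6\,\E\{R(V)R(V')\}$. List the ranks of the $V'_i$ in increasing order of the $V_i$. By inspection, $N=2$ for the patterns $123,132,213$, and $N=1$ for the patterns $231,312,321$. Let $\mathcal B$ be the event that one of the last three patterns occurs. It follows that
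\[
\E\{(R(V)-R(V'))^2\}=\tfrac23-\tfrac13\E\{N\}=\tfrac13\Pb(\mathcal B),
\]
and hence
\begin{equation}\label{pattern}
J(S,g)\ge \tfrac16A^3\,\Pb(\mathcal B),\quad\text{with equality if $S$ is an interval.}
\end{equation}

Let $\mu$ be the law of $g(V)$ and $q=\mu*f$. With respect to the product of its marginals, $(V,V')$ has density $K(g(x),g(x'))$, where
\[
K(u,u')=\int_{q>0}\frac{f(y-u)f(y-u')}{q(y)}\,dy .
\]
This kernel depends on the encoder only through $\mu$, and it is finite $\mu\otimes\mu$-almost everywhere. For $u\le v$ and $y<y'$, log-concavity gives
\[
\Delta_{u,v}(y,y'):=f(y-u)f(y'-v)-f(y-v)f(y'-u)\ge0 .
\]
Thus, for $u\le v$ and $u'\le v'$, whenever the four entries are finite,
\begin{equation}\label{tp}
K(u,u')K(v,v')-K(u,v')K(v,u')
=\iint_{\substack{y<y'\\ q(y)q(y')>0}}\frac{\Delta_{u,v}(y,y')\Delta_{u',v'}(y,y')}{q(y)q(y')}\,dy\,dy'\ge0 .
\end{equation}

Write $\Pb(\mathcal B)$ as an integral over $(x_1,x_2,x_3,x'_1,x'_2,x'_3)\in S^6$, and average over the six permutations $\pi$ of the primed variables. The integrand becomes $1/6$ times the sum of three of the six products
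\[
\prod_{i=1}^3K\big(g(x_i),g(x'_{\pi(i)})\big),
\]
namely those whose pairing has pattern $231$, $312$ or $321$. This sum is at least the sum of the three smallest products. The mean of the latter sum depends only on $\mu$.

For a nondecreasing encoder, (\ref{tp}) shows that exchanging an inverted pair of entries in a pattern does not decrease the product. Each of $231$ and $312$ turns into each of $132$ and $213$ by one such exchange. Likewise $321$ turns into $231$, and $132$ into $123$. The patterns in $\mathcal B$ therefore give the three smallest products. Since $g^*$ is nondecreasing and has the same input law $\mu$, its value of $\Pb(\mathcal B)$ is no larger than that of $g$. The lemma follows from (\ref{pattern}).
\end{proof}

\begin{remark}
Rearrangement preserves the input law. For a source uniform on an interval and log-concave noise, monotone encoders therefore suffice at every CSNR.
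\end{remark}

\subsection{An Inequality for Centroids}

Throughout this subsection, $g:\R\to\R$ is smooth, $g'>0$, and $g(x)-x$ has period $T$. Put $w=e^g$. For $a<b$, define the mass and the centroid of $[a,b]$ by
\[
M=\int_a^b w(x)\,dx,\qquad t=\frac1M\int_a^b xw(x)\,dx ,
\]
and set
\[
\alpha=b-t,\qquad \beta=t-a,\qquad \xi=\log(\beta/\alpha).
\]
Since $w$ increases, $\xi\ge0$. Since $w(x+T)=e^Tw(x)$, the quantities $\alpha,\beta,\xi$ are unchanged when the interval is translated by $T$. Differentiation gives
\begin{equation}\label{dt}
\partial_at=\frac{\beta w(a)}M>0,\qquad \partial_bt=\frac{\alpha w(b)}M>0 .
\end{equation}

For a function $F(a,b)$ that is invariant under translation by $T$, write
\[
\langle F\rangle_\ell=\frac1T\int_0^TF(a,a+\ell)\,da .
\]
When $g(x)=x$, the value of $\xi$ depends only on $\ell=b-a$; call it $\xi_0(\ell)$. The next lemma says that, on average, the linear encoder pushes centroids furthest to the right.

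\begin{lemma}\label{centroid}
For every $\ell>0$, $\langle\xi\rangle_\ell\le\xi_0(\ell)$.
\end{lemma}

\begin{proof}
The translates of an interval can be indexed by either endpoint, so
$\frac d{d\ell}\langle F\rangle_\ell=\langle\partial_bF\rangle_\ell=-\langle\partial_aF\rangle_\ell$. By (\ref{dt}),
\[
-\partial_a\log\beta=\frac1\beta-\frac{w(a)}M,\qquad \partial_b\log\alpha=\frac1\alpha-\frac{w(b)}M .
\]
Consequently,
\[
\frac d{d\ell}\langle\xi\rangle_\ell=\Big\langle\frac{w(b)-w(a)}M\Big\rangle_\ell-\Big\langle\frac1\alpha-\frac1\beta\Big\rangle_\ell .
\]
The first integrand is the derivative in $a$ of $\log M(a,a+\ell)$, which increases by $T$ over a period. Its average is therefore $1$. Since $\alpha+\beta=\ell$, the second integrand equals $(2/\ell)\sinh\xi$. As $\sinh$ is convex on $[0,\infty)$, Jensen's inequality gives
\begin{equation}\label{ode}
\frac d{d\ell}\langle\xi\rangle_\ell\le1-\frac2\ell\sinh\langle\xi\rangle_\ell .
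\end{equation}
The function $\xi_0$ satisfies (\ref{ode}) with equality. Hence $\langle\xi\rangle_\ell-\xi_0(\ell)$ has negative derivative wherever it is positive. Both terms tend to zero as $\ell\downarrow0$, because $w(b)/w(a)\le e^{\ell\max g'}$. The difference is therefore never positive.
\end{proof}

\subsection{Truncated Exponential Noise}

We now show that no periodic modification of the identity code with a monotone encoder can improve on it.

\begin{lemma}\label{periodic}
Let $f$ be supported on $[0,L]$, and either uniform or equal to $ce^{-z}$ there, where $c=1/(1-e^{-L})$. Let $g$ be nondecreasing and $h$ locally bounded, and suppose that $g(x)-x$ and $h(y)-y$ have period $T$. Then
\[
\int_0^Td(x;g,h)\,dx\ge\sigma^2T .
\]
\end{lemma}

\begin{proof}
For fixed $h$, the function $(x,u)\mapsto\E\{(x-h(u+Z))^2\}$ is locally bounded, and it is continuous because translation is continuous in $L^1$. Mollifying $g$ and mixing it with a small multiple of the identity preserves the periodicity and approximates $g$ almost everywhere. By bounded convergence, we may assume that $g$ is smooth with $g'>0$.

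The source values compatible with the output $y$ form the interval with endpoints
\[
a(y)=g^{-1}(y-L),\qquad b(y)=g^{-1}(y).
\]
The function $(x-h(y))^2f(y-g(x))$ is invariant under $(x,y)\mapsto(x+T,y+T)$. Its integrals over the strips $0\le x<T$ and $0\le y<T$ are thus equal, and
\begin{equation}\label{v}
\int_0^Td(x;g,h)\,dx\ge\int_0^Tv(y)\,dy,\qquad v(y):=\min_s\int_{a(y)}^{b(y)}(x-s)^2f(y-g(x))\,dx .
\end{equation}
For uniform noise, $v=(b-a)^3/(12L)$, and $b-a$ has mean $L$ over a period. Jensen's inequality finishes this case.

For $f(z)=ce^{-z}$, put $\theta=e^{-L}$. The minimizer in (\ref{v}) is the centroid $t$, so $v=ce^{-y}\int_a^b(x-t)^2w(x)\,dx$. Using $w(b)=e^y$ and $w(a)=\theta e^y$, we find
\[
v'=-v+c\,(\alpha^2b'-\theta\beta^2a'),
\]
where primes denote derivatives in $y$. Substitute $b'=t'+\alpha'$ and $a'=t'-\beta'$. The terms $v'$, $\alpha^2\alpha'$ and $\beta^2\beta'$ are derivatives of periodic functions, and hence
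\begin{equation}\label{identity}
\int_0^Tv\,dy=c\int_0^T(\alpha^2-\theta\beta^2)\,t'\,dy .
\end{equation}

Next, we replace these intervals by intervals of fixed length. By (\ref{dt}), for every $s\in\R$ and $\ell>0$ there is exactly one interval with centroid $s$ and length $\ell$, and it depends smoothly on $(s,\ell)$. Let $\Psi(s,\ell)$ be the value of $\alpha^2-\theta\beta^2$ on it. This function has period $T$ in $s$. Fix $s$, and let a dot denote the derivative in $\ell$. Differentiating $\int_{s-\beta}^{s+\alpha}(x-s)w(x)\,dx=0$ and $\alpha+\beta=\ell$ gives
\[
\alpha w(b)\dot\alpha=\beta w(a)\dot\beta,\qquad \dot\alpha+\dot\beta=1 .
\]
Thus $\dot\alpha,\dot\beta>0$, the difference $g(b)-g(a)$ increases with $\ell$, and
\[
\dot\Psi=2\alpha\dot\alpha\,\big(1-e^{g(b)-g(a)-L}\big).
\]
So $\Psi(s,\cdot)$ is largest when $g(b)-g(a)=L$. The intervals in (\ref{identity}) satisfy exactly this equation. Since $t'>0$ and $t(y+T)=t(y)+T$, we obtain
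\[
\int_0^Tv\,dy\ge c\int_0^T\Psi(s,L)\,ds .
\]

Now index the intervals of length $L$ by their left endpoint. Then $ds=da+d\beta$. The integrand $(L-\beta)^2-\theta\beta^2$ is a function of $\beta$ alone, so its integral against $d\beta$ over a period vanishes. Therefore
\[
\frac1T\int_0^Tv\,dy\ge c\,\langle Q(\xi)\rangle_L,\qquad
Q(\xi):=\alpha^2-\theta(L-\alpha)^2\ \text{ with }\ \alpha=\frac L{1+e^\xi}.
\]
The expression defining $Q$ is convex and increasing in $\alpha\in[0,L]$, and $\alpha$ is convex and decreasing in $\xi\ge0$. Hence $Q$ is convex and decreasing on $[0,\infty)$. Jensen's inequality and Lemma \ref{centroid} give
\[
c\,\langle Q(\xi)\rangle_L\ge c\,Q(\langle\xi\rangle_L)\ge c\,Q(\xi_0(L)).
\]
Finally, for $g(x)=x$ we have $v\equiv\sigma^2$, and (\ref{identity}) reads $\sigma^2=c\,Q(\xi_0(L))$.
\end{proof}

\subsection{Extension to Log-Concave Noise}

The following is a one-dimensional case of localization. The splitting argument is due to Fradelizi and Gu\'edon \cite{fg}, and we include it for completeness.

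\begin{lemma}\label{local}
A compactly supported log-concave law is a mixture of truncated exponential laws and a point mass, all with the same mean as the given law and supported within its support.
\end{lemma}

\begin{proof}
Take the mean to be zero. Let $\mathcal P$ be the weakly compact set of zero-mean log-concave laws carried by the given support, and let $\mathcal C$ be its closed convex hull. By Milman's theorem, every extreme point of $\mathcal C$ lies in $\mathcal P$. By Choquet's theorem, every point of the compact metrizable convex set $\mathcal C$ is a mixture of extreme points; see \cite{phelps} for both theorems. It remains to identify the extreme points that have a density $p$.

The mean $0$ is interior to the support of $p$, so $p$ is positive and continuous there. Put
\[
l_\lambda(z)=\log(p(0)/2)-\lambda z,\qquad p_\lambda=\min(p,e^{l_\lambda}).
\]
The integral $\int zp_\lambda(z)\,dz$ is continuous in $\lambda$, with a positive limit as $\lambda\to-\infty$ and a negative limit as $\lambda\to\infty$. Choose $\lambda$ for which it vanishes.

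The function $p_\lambda$ is log-concave. So is $p-p_\lambda=e^{l_\lambda}(e^{\log p-l_\lambda}-1)_+$, because $\log(e^s-1)$ is concave and increasing for $s>0$. Both functions have first moment zero and are positive near $0$. After normalization they belong to $\mathcal P$, so extremality forces $p_\lambda=\tau p$ almost everywhere for some $0<\tau<1$. Then $p_\lambda<p$ almost everywhere on the support of $p$, which gives $p=e^{l_\lambda}/\tau$ there.
\end{proof}

We can now state the main result of this section. It requires no monotonicity or continuity of the encoder.

\begin{theorem}\label{packing}
Let $f$ be log-concave and vanish outside $[0,L]$. Let $S$ be bounded with $|S|>0$, let $g:S\to\R$ be bounded, and put $W=\bigcup_{x\in S}(g(x),g(x)+L)$. Then, for every decoder $h$,
\begin{equation}\label{pack}
\int_Sd(x;g,h)\,dx\ge\sigma^2\,\frac{|S|^3}{|W|^2}.
\end{equation}
\end{theorem}

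\begin{proof}
The left side is linear in the noise law, and the variance is linear on laws with a common mean. Shrinking the noise support shrinks $W$, and the claim is trivial for a point mass. By Lemma \ref{local}, it suffices to treat a truncated exponential law with support $[0,L]$. Multiplying both $g$ and $Z$ by a nonzero constant, or translating $Z$, preserves $J(S,g)$ and $\sigma^2/|W|^2$. We may therefore assume that $f$ is as in Lemma \ref{periodic}.

Put $A=|S|$ and $T=|W|$. The open set $W$ has finitely many components, since each has length at least $L$. Translate them so that they lie end to end in $(0,T)$, and move each $g(x)$ with the component that contains $(g(x),g(x)+L)$. The new channel output is almost surely an invertible function of the old one, so $J(S,g)$ is unchanged. The new encoder takes values in $[0,T-L]$. By Lemma \ref{sort}, we may further assume that $S=[0,A)$ and that $g$ is nondecreasing.

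Only outputs in $[0,T)$ matter, and clipping the decoder to $[0,A]$ does not increase the distortion. Extend the mappings by
\[
g(x+A)=g(x)+T,\qquad h(y+T)=h(y)+A .
\]
The extended encoder is nondecreasing. Lemma \ref{periodic}, applied to the code $x\mapsto g(Ax/T)$, $y\mapsto (T/A)h(y)$, gives
\[
(T/A)^3\int_0^Ad(x;g,h)\,dx\ge\sigma^2T,
\]
which is (\ref{pack}).
\end{proof}

\section{On Asymptotic Optimality of Linear Mappings}

We return to the Gaussian source and the power constraint.

\subsection{From the Uniform to the Gaussian Source}

The Gaussian density is nearly constant on a short interval, so Theorem \ref{packing} applies there. An encoder may interleave many such intervals in the channel. However, if the distortion is small, different intervals must use nearly disjoint sets of outputs. The next lemma makes this precise.

\begin{lemma}\label{transfer}
Let $P_n\to\infty$, let $(g_n,h_n)$ be codes, and put $G_n=g_n(X)/\sqrt{P_n}$. Suppose that $(X,G_n)$ converges in distribution to $(X,G)$, and let
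\[
\Lambda=\E\{e^{(X^2-G^2)/3}\}.
\]
If $f$ is log-concave, compactly supported, and bounded away from zero on its support, then
\begin{equation}\label{lam}
\liminf_{n\to\infty}P_nD(g_n,h_n)\ge(3\Lambda-2)\,\sigma^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take the support to be $[0,L]$. Cut $\R$ into open intervals $I_i$, $i\in\mathbb Z$, of length $\delta$, whose endpoints are not atoms of $G$. Let $\varphi_i$ and $\overline\varphi_i$ be the infimum and supremum of $\varphi$ on $I_i$, and put $k_{ij}=(\varphi_j/\varphi_i)^{1/3}$. Let $I_i^\eta$ consist of the points of $I_i$ at distance more than $\eta>0$ from its endpoints. Fix $\delta$, $\eta$ and an integer $m$, and consider only $|i|,|j|\le m$.

Write $d_n(x)=P_nd(x;g_n,h_n)$. Suppressing $n$ in the notation, define
\begin{align*}
E_{ij}&=\{x\in I_i^\eta:\ g_n(x)/\sqrt{P_n}\in I_j\}, &
S_{ij}&=\{x\in E_{ij}:\ d_n(x)<3\sigma^2k_{ij}^2\},\\
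W_{ij}&=\textstyle\bigcup_{x\in S_{ij}}(g_n(x),g_n(x)+L), &
u_{ij}&=|W_{ij}|/\sqrt{P_n}.
\end{align*}
By Theorem \ref{packing} and the inequality $s^3/u^2+2k^3u\ge3k^2s$,
\[
\int_{S_{ij}}d_n\,dx\ge\sigma^2\big(3k_{ij}^2|S_{ij}|-2k_{ij}^3u_{ij}\big).
\]
This also holds when $|S_{ij}|=0$. By the definition of $S_{ij}$, it remains true with $E_{ij}$ in place of $S_{ij}$ on both sides. Multiplying by $\varphi_i$ and summing, we get
\begin{equation}\label{cells}
\frac{P_nD(g_n,h_n)}{\sigma^2}\ge3\sum_{i,j}k_{ij}^2\frac{\varphi_i}{\overline\varphi_i}\,\Pb(X\in I_i^\eta,\,G_n\in I_j)-2\sum_j\varphi_j\sum_iu_{ij}.
\end{equation}

To bound the last sum, let $B_i=h_n^{-1}(I_i)$. These sets are disjoint. For $x\in S_{ij}$, Markov's inequality gives
\[
\Pb(g_n(x)+Z\notin B_i)\le\frac{3\sigma^2k_{ij}^2}{P_n\eta^2}.
\]
Since $f$ is bounded away from zero, each interval $O=(g_n(x),g_n(x)+L)$ with $x\in S_{ij}$ satisfies $|O\setminus B_i|\le\epsilon_n|O|$, where $\epsilon_n\to0$ does not depend on $x,i,j$.

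A compact subset of $W_{ij}$ is covered by finitely many of these intervals, and in a minimal subcover no point lies in more than two of them. By inner regularity, $|W_{ij}\setminus B_i|\le2\epsilon_n|W_{ij}|$. For fixed $j$, the disjoint sets $W_{ij}\cap B_i$ all lie in one interval of length $\delta\sqrt{P_n}+L$. Therefore
\[
(1-2\epsilon_n)\sum_iu_{ij}\le\delta+L/\sqrt{P_n}.
\]
As $\sum_j\varphi_j\delta\le1$, the quantity subtracted in (\ref{cells}) is at most $2+o(1)$.

The rectangles $I_i^\eta\times I_j$ are open, so convergence in distribution yields
\[
\liminf_n\frac{P_nD(g_n,h_n)}{\sigma^2}\ge3\sum_{i,j}k_{ij}^2\frac{\varphi_i}{\overline\varphi_i}\,\Pb(X\in I_i^\eta,\,G\in I_j)-2 .
\]
Let $\eta\downarrow0$ and $m\to\infty$, and then let $\delta\to0$ along a sequence. In the last limit, the coefficient of the rectangle containing $(X,G)$ tends to $(\varphi(G)/\varphi(X))^{2/3}=e^{(X^2-G^2)/3}$. Fatou's lemma gives (\ref{lam}).
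\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{main}
Let $X$ be standard Gaussian and let $Z$ have a density and finite variance $\sigma^2$. Suppose that, for some random variable $U$, the conditional law of $Z$ given $U$ is almost surely log-concave. Then
\begin{equation}\label{bound}
\underline\kappa\ge\E\{\Var(Z\,|\,U)\}.
\end{equation}
If moreover $\E\{Z\,|\,U\}$ is constant, and in particular if $Z$ itself is log-concave, then
\begin{equation}\label{limit}
\lim_{P\to\infty}PD(P)=\sigma^2 .
\end{equation}
In this case, any codes with $\E\{g_n(X)^2\}\le P_n\to\infty$ and $P_nD(g_n,h_n)\to\sigma^2$ satisfy $|g_n(X)|/\sqrt{P_n}\to|X|$ in mean square.
\end{theorem}

\begin{proof}
Consider any codes with $\E\{g_n(X)^2\}\le P_n\to\infty$. The pairs $(X,G_n)$ are tight, so along a subsequence they converge in distribution to some $(X,G)$ with $\E\{G^2\}\le1$. Jensen's inequality gives $\Lambda\ge1$, with equality only if $G^2=X^2$ almost surely.

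Keep this subsequence fixed, and let $D_n(\nu)$ be the distortion of the $n$th code when the noise has law $\nu$. It is linear in $\nu$, whereas $\Lambda$ does not depend on $\nu$. Let $\nu$ have a log-concave density, and let $\nu_I$ be $\nu$ conditioned on a compact interval $I$ interior to its support. Lemma \ref{transfer} applies to $\nu_I$, and $D_n(\nu)\ge\nu(I)D_n(\nu_I)$. Letting $I$ increase to the interior of the support gives
\[
\liminf_nP_nD_n(\nu)\ge(3\Lambda-2)\Var(\nu).
\]
For a point mass this is trivial. Apply it to the conditional law of $Z$ given $U$ and average. By Fatou's lemma,
\begin{equation}\label{final}
\liminf_nP_nD(g_n,h_n)\ge(3\Lambda-2)\,\E\{\Var(Z\,|\,U)\}.
\end{equation}
Starting from codes with $P_nD(g_n,h_n)\to\underline\kappa$ proves (\ref{bound}). If $\E\{Z\,|\,U\}$ is constant, the right side of (\ref{bound}) is $\sigma^2$, and the linear code gives (\ref{limit}).

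For the last statement, (\ref{final}) forces $\Lambda=1$ for every subsequential limit. Hence $|G_n|-|X|\to0$ in probability, and $\liminf\E\{|G_nX|\}\ge1$. It follows that $\E\{(|G_n|-|X|)^2\}\le2-2\E\{|G_nX|\}\to0$.
\end{proof}

\subsection{Implications of the Lower Bound}

Comparing (\ref{limit}) with (\ref{opta}) gives the exact price of the zero-delay constraint at high CSNR.

\begin{cor}
For a Gaussian source and a log-concave noise density, $D(P)/D_{\rm OPTA}(P)\to\sigma^2/N_Z$. This limit is $\pi/e$ $(0.63$ dB$)$ for Laplace noise, $\pi e/6$ $(1.53$ dB$)$ for uniform noise, and $2\pi/e$ $(3.64$ dB$)$ for exponential noise.
\end{cor}

\begin{remark}
A symmetric unimodal density is a mixture of uniform densities with a common center. Hence (\ref{limit}) also holds for every such density of finite variance, including heavy-tailed ones.
\end{remark}

\section{On the Gain of Nonlinear Mappings}

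In this section, we examine how much of Theorem \ref{main} survives without log-concavity. All our codes are periodic modifications of the linear code, and the following lemma evaluates them.

\begin{lemma}\label{codes}
Let $r_1,r_2$ be bounded functions with period $p$, and let $\Theta$ be uniform on $[0,p]$ and independent of $Z$. Then
\begin{equation}\label{ach}
\overline\kappa\le\E\big\{\big[Z+r_1(\Theta)-r_2(\Theta+r_1(\Theta)+Z)\big]^2\big\}.
\end{equation}
In particular,
\begin{equation}\label{lattice}
\overline\kappa\le p^2/12+\E\{(Z-r_2(Z))^2\}.
\end{equation}
\end{lemma}

\begin{proof}
For large $P$, put $\rho=\sqrt P-\sup|r_1|$, $g(x)=\rho x+r_1(\rho x)$ and $h(y)=(y-r_2(y))/\rho$. The power is at most $P$. The function $\rho^2d(x;g,h)$ is a fixed bounded $p$-periodic function of $\rho x$, whose mean over a period is the right side of (\ref{ach}). As $P\to\infty$, we have $\rho^2/P\to1$, and $\rho X$ modulo $p$ tends to the uniform law in total variation. This proves (\ref{ach}).

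For (\ref{lattice}), let $u+r_1(u)$ be the point of $p\mathbb Z$ nearest to $u$. The error in (\ref{ach}) becomes $r_1(\Theta)+Z-r_2(Z)$, where $r_1(\Theta)$ is uniform on $[-p/2,p/2]$ and independent of $Z$.
\end{proof}

\subsection{A Necessary Condition for Asymptotic Optimality}

\begin{theorem}\label{fourier}
Let $Z$ have mean zero, finite variance $\sigma^2$ and characteristic function $F_Z$. Put
\[
\chi(\omega)=F_Z(\omega)+\omega F_Z'(\omega)=\E\{(1+i\omega Z)e^{i\omega Z}\}.
\]
If $|\chi(\omega)|>1$ for some real $\omega$, then $\overline\kappa<\sigma^2$.
\end{theorem}

\begin{proof}
Necessarily $\omega\ne0$. Let $\psi(u)=\cos\omega u$ and
\[
\zeta(u)=\E\{\psi(u+Z)+Z\psi'(u+Z)\}=\operatorname{Re}\big(\chi(\omega)e^{i\omega u}\big).
\]
Take $r_1=\epsilon\zeta$ and $r_2=\epsilon\psi$. The error in (\ref{ach}) is
\[
Z+\epsilon\,[\zeta(\Theta)-\psi(\Theta+Z)]-\epsilon^2\zeta(\Theta)\psi'(\Theta+Z)+O(\epsilon^3),
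\]
uniformly in $\Theta$ and $Z$. In its mean square, the term of order $\epsilon$ vanishes on averaging over $\Theta$. The coefficient of $\epsilon^2$ is
\[
\E\{\zeta(\Theta)^2\}+\tfrac12-2\,\E\{\zeta(\Theta)[\psi(\Theta+Z)+Z\psi'(\Theta+Z)]\}
=\tfrac12-\E\{\zeta(\Theta)^2\}=\tfrac12\big(1-|\chi(\omega)|^2\big).
\]
This is negative, so a small fixed $\epsilon$ gives $\overline\kappa<\sigma^2$.
\end{proof}

The standard relaxations of log-concavity ask that $f^{-s}$ be convex on an interval supporting $f$, for some $s>0$ \cite{dj}. These classes shrink to the log-concave class as $s\downarrow0$. The limit (\ref{limit}) extends to none of them.

\begin{cor}\label{sharp}
For every $s>0$, there is a finite-variance noise density on $[0,\infty)$ with $f^{-s}$ convex and $\overline\kappa<\sigma^2$. For gamma noise with shape parameter $k$, linear coding is asymptotically optimal if and only if $k\ge1$, that is, if and only if the noise is log-concave.
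\end{cor}

\begin{proof}
Take $f(z)=\nu(1+z)^{-\nu-1}$ for $z\ge0$, with $\nu>2$ and $s(\nu+1)\ge1$. Then $f^{-s}$ is convex, the variance is finite, and the mean is $m=1/(\nu-1)$. For the centered noise, integration by parts gives
\[
|\chi(\omega)|=\Big|\int_0^\infty f(z)\frac{d}{dz}\big[(z-m)e^{i\omega z}\big]dz\Big|
=\Big|mf(0)-\int_0^\infty(z-m)f'(z)e^{i\omega z}dz\Big| .
\]
By the Riemann--Lebesgue lemma, this tends to $\nu/(\nu-1)>1$ as $\omega\to\infty$, so Theorem \ref{fourier} applies.

For centered gamma noise, which we may take to have unit scale,
\[
|\chi(\omega)|=(1+\omega^2)^{-k/2}\Big|1-\frac{k\omega^2}{1-i\omega}\Big|\sim k\omega^{1-k}.
\]
Theorem \ref{fourier} applies when $k<1$, and Theorem \ref{main} applies when $k\ge1$.
\end{proof}

\subsection{Unimodal Noise}

The densities in Corollary \ref{sharp} are unimodal. We next find the supremum of the gain over all unimodal densities.

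\begin{theorem}\label{unimodal}
For every unimodal noise density of finite variance, $\underline\kappa\ge\sigma^2/4$. For every $\epsilon>0$, there is a bounded, compactly supported unimodal density with $\overline\kappa\le(1/4+\epsilon)\sigma^2$.
\end{theorem}

\begin{proof}
Let $z_0$ be a mode. Given $Z$, let $U$ be uniform on $(0,f(Z))$. Given $U=u$, the noise is uniform on $\{f>u\}$, which up to a null set is an interval whose closure contains $z_0$. If its length is $\ell$, then
\[
\E\{(Z-z_0)^2\,|\,U=u\}\le\ell^2/3=4\Var(Z\,|\,U=u).
\]
By (\ref{bound}), $4\underline\kappa\ge\E\{(Z-z_0)^2\}\ge\sigma^2$.

For the second statement, let $p=1/n$ with $n\ge2$ an integer. Let $Z$ be uniform on $[0,p^2]$ with probability $1-p$, and uniform on $[0,1]$ with probability $p$. Its density is unimodal, and $\sigma^2\ge p/3-p^2$.

Let $r_2(y)=0$ on $p\mathbb Z+[0,p^2]$ and $r_2(y)=1/2$ elsewhere. Under the first component, $|Z-r_2(Z)|\le p^2$. Under the second, $r_2(Z)=1/2$ except with probability $p$, and the error is at most $1$ in the exceptional case. By (\ref{lattice}),
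\[
\overline\kappa\le p^2/12+p^4+p\,(1/12+p).
\]
The ratio of this bound to $p/3-p^2$ tends to $1/4$ as $n\to\infty$.
\end{proof}

In this code, the fractional part of the output shows whether a large noise value has occurred. The decoder then subtracts its mean, which reduces its mean square from $1/3$ to $1/12$.

\subsection{Gaussian Mixture Noise}

When the noise has two narrow modes, the same device removes almost all of it.

\begin{theorem}\label{bimodal}
For every $\epsilon>0$, there is a symmetric mixture of two Gaussian densities for which $\overline\kappa\le\epsilon\sigma^2$.
\end{theorem}

\begin{proof}
Let $Z=B+\eta Z_0$, where $B$ is uniform on $\{-1,1\}$ and $Z_0$ is an independent standard Gaussian. Then $\sigma^2\ge1$. Take $p=4/(2n+1)$, so that the sets $1+p\mathbb Z$ and $-1+p\mathbb Z$ are at distance $p/2$. Let $r_2(y)=1$ if $y$ is within $p/4$ of $1+p\mathbb Z$, and $r_2(y)=-1$ otherwise. Then $r_2(Z)=B$ whenever $|\eta Z_0|<p/4$. By (\ref{lattice}),
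\[
\overline\kappa\le p^2/12+2\eta^2+8\,\Pb(|\eta Z_0|\ge p/4).
\]
Choose first $n$ large and then $\eta>0$ small.
\end{proof}

\begin{remark}
The encoders in this section differ from a linear one by a bounded function, so $g(x)/\sqrt P\to x$. They show that \cite[Theorem 7]{avrr} cannot be read as saying that linear coding is asymptotically optimal for every noise. They do not contradict the weaker reading that the rescaled optimal mappings converge to linear ones. They do show that a code whose mappings look linear after rescaling can outperform the linear code by an arbitrarily large factor.
\end{remark}

\section{Discussion and Future Work}

For a scalar Gaussian source at high CSNR, we have found the supremum of the gain of zero-delay coding over linear coding in three classes of finite-variance noise. It is $0$ dB for log-concave densities, $10\log_{10}4\approx6.02$ dB for unimodal densities, and infinite for general densities.

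The lower bound is specific to zero delay, and it can fail for blocks of two samples. Let the two noise samples be independent and uniform on $[-1/2,1/2]$, so that $\sigma^2=1/12$. Quantize $\rho(X_1,X_2)$, with $\rho=\sqrt P-O(1)$, to the nearest point $(i+j/2,j)$, $i,j\in\mathbb Z$. Transmit $(\lfloor i+j/2\rfloor,j)$, which the decoder recovers by rounding. As $P\to\infty$, the quantization error becomes uniform on the hexagon $|x_1|\le1/2$, $|x_1|/2+|x_2|\le5/8$. This hexagon has area $1$ and coordinate second moments $7/96$ and $17/192$. Hence $P$ times the distortion per sample tends to $31/384<1/12$.

Several questions remain. Our bounds give the leading term of $D(P)$ and no rate of convergence. The last part of Theorem \ref{main} determines the magnitude of an asymptotically optimal encoder, but not its sign. We have not computed the leading constant for the noise laws of Corollary \ref{sharp}. Finally, we do not know whether the necessary condition $\sup_\omega|\chi(\omega)|\le1$ of Theorem \ref{fourier} is also sufficient for linear coding to be asymptotically optimal.

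\end{document}
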